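\documentclass[12pt, a4paper]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\title{Decay rates and a sharp two-sided version of the data-based Center Manifold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a non hyperbolic equilibrium is decided on a center manifold, which in practice is known only approximately. Haasdonk, Hamzi, Santin and Wittwar showed that asymptotic stability passes from the approximated reduced dynamics to the full system if the error vanishes to an order that depends on a Lyapunov function of the approximation itself. They left open the converse, the unstable case, and the problem of deducing the order from the full system.

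We answer these three questions for trajectories with an algebraic rate $|t|^{-1/k}$. If the center manifold has dimension $d\le 2$ and the error is $O(\|x\|^q)$ with $q>dk$, then the full system is asymptotically stable with this rate if and only if the approximated one is. A trajectory that leaves the equilibrium at this rate in either system makes both unstable. No Lyapunov function or nondegeneracy condition is needed, and the threshold $dk$ is optimal for every even $k$.

For $d\ge3$ no finite order suffices in general, even for polynomial systems, while an exponentially small error does.
\end{abstract}

\section{Introduction}

When the linearization at an equilibrium has eigenvalues on the imaginary axis and none to the right of it, stability is decided by the nonlinear terms. Center manifold theory reduces this question to a system whose dimension $d$ is the number of critical eigenvalues \cite{Carr,Khalil,Pliss}. The manifold $y=h(x)$ can rarely be computed, and it is replaced by a Taylor polynomial or by a function $\hat h$ fitted to data. One then needs to know how accurate $\hat h$ has to be.

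Haasdonk, Hamzi, Santin and Wittwar \cite{HHSW} gave a sufficient condition. If the approximated reduced dynamics has a Lyapunov function with $\dot V\le -c\|x\|^p$, and if $\|h(x)-\hat h(x)\|\le\varepsilon\|x\|^q$ with $q\ge p$ and $\varepsilon$ small, then the full system is asymptotically stable. As they point out, this condition is circular, since $p$ depends on $\hat h$. They ask for a way to obtain $q$ from the full system, for the converse implication, and for a result on instability.

In this paper we express the required accuracy through the rate $t^{-1/k}$ at which trajectories converge. For $d\le2$ every order $q>dk$ is sufficient, in both directions and also for instability, while $q=dk$ is not. For $d\ge3$ the rate does not determine any finite order, and the correct scale is exponential. We also give a Lyapunov criterion, valid for all $d$, that contains the theorem of \cite{HHSW}.

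The main work is a perturbation theorem for planar vector fields, which states that decay at the rate $t^{-1/k}$ survives all perturbations of order greater than $2k+1$. Several earlier results are related to it. Malkin's reduction principle \cite{Malkin} assumes that the stability of the reduced system does not depend on terms beyond some order. Such an order is known when the leading part is homogeneous or weighted homogeneous and is itself asymptotically stable \cite{Massera,Rosier}. In the plane, Dumortier \cite{Dumortier} proved that singularities of {\L}ojasiewicz type with a characteristic orbit are determined by some finite jet, and Brunella and Miari \cite{BM} identified a determining part under a nondegeneracy condition. Recently Gasanov \cite{Gasanov} showed that an analytic planar sink with a characteristic orbit has strict semialgebraic Lyapunov functions exactly when its excursions obey a power bound. Algebraic rates are used to grade stability in \cite{NI}. We are not aware of an earlier bound on the determining order in terms of the rate alone. The bound proved here includes degenerate foci and needs only finite smoothness.

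Section \ref{sec:cm} collects the facts on center manifolds that we use. Section \ref{sec:main} contains the data-based theorems, and Section \ref{sec:planar} the proof of the planar result. The examples of Section \ref{sec:examples} show in which sense the results are optimal.

\section{The center manifold}\label{sec:cm}

We study the full system
\begin{equation}\label{eq:full}
\dot x=L_1x+N_1(x,y),\qquad \dot y=L_2y+N_2(x,y),\qquad (x,y)\in\R^d\times\R^m,
\end{equation}
near the origin. The eigenvalues of $L_1$ have zero real part and those of $L_2$ have negative real part. The functions $N_1,N_2$ are of class $C^n$ for an integer $n\ge2$, and they vanish at the origin together with their first derivatives. For a function $\phi:\R^d\to\R^m$ we set
\[
f_\phi(x):=L_1x+N_1(x,\phi(x)).
\]
We write $B_r$ for the closed Euclidean ball of radius $r$, $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

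\begin{theorem}[Center Manifold Theorem (Chapter 1 in \cite{Carr}, and \cite{Vanderbauwhede})]\label{th:cm}
There is a $C^n$ function $h$, defined near zero, with $h(0)=0$ and $Dh(0)=0$, whose graph is locally invariant for \eqref{eq:full}. The origin is asymptotically stable (resp.\ unstable) for \eqref{eq:full} if and only if it is so for $\dot x=f_h(x)$. Moreover, if $\phi\in C^1$, $\phi(0)=0$, $D\phi(0)=0$, $q>1$ and
\begin{equation}\label{eq:residual}
D\phi(x)f_\phi(x)-L_2\phi(x)-N_2(x,\phi(x))=O(\|x\|^q),
\end{equation}
then $h(x)-\phi(x)=O(\|x\|^q)$.
\end{theorem}

We fix such an $h$. Approximants $\hat h$ will only be assumed continuous, so solutions of $\dot x=f_{\hat h}(x)$ need not be unique, and stability always refers to all solutions.

Let $k\ge1$ and let $F$ be a continuous vector field with $F(z)=O(\|z\|)$. We call the origin
\begin{itemize}
\item \emph{$k$-attracting} if there are $r_0,K>0$ such that $T\|z(T)\|^k\le K$ for every solution $z:[0,T]\to B_{r_0}$;
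\item \emph{$k$-unstable} if some nonzero solution satisfies $\|z(t)\|=O(|t|^{-1/k})$ as $t\to-\infty$.
\end{itemize}
Solutions that start close to the origin need a long time to reach a given sphere. Hence the first property says exactly that the origin is asymptotically stable and that $\|z(t)\|\le Ct^{-1/k}$, uniformly for small initial values.

For every $\epsilon>0$ there is an inner product with $|\langle L_1x,x\rangle|\le\frac\epsilon2\langle x,x\rangle$. By Gronwall's inequality there is thus a ball in which any two curves with $\dot x_i=f_h(x_i)+e_i(t)$ and $x_1(t_0)=x_2(t_0)$ satisfy
\begin{equation}\label{eq:gronwall}
\|x_1(t)-x_2(t)\|\le C_\epsilon\int_{t_0}^t e^{\epsilon(t-t')}\|e_1(t')-e_2(t')\|\,dt',\qquad t\ge t_0 .
\end{equation}
The same holds with $-f_h$ in place of $f_h$.

\begin{lemma}[Reduction of rates]\label{lem:rates}
The origin is $k$-attracting (resp.\ $k$-unstable) for \eqref{eq:full} if and only if it is so for $f_h$.
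\end{lemma}

\begin{proof}
Put $w:=y-h(x)$. Near the origin we have $\dot x=f_h(x)+O(\|w\|)$ and $\dot w=L_2w+o(1)\|w\|$. Thus $\|w(t)\|\le Ce^{-\omega(t-t_0)}\|w(t_0)\|$ for some $\omega>0$, as long as the solution stays in a small ball. A solution that tends to the origin as $t\to-\infty$ therefore lies on the manifold for very negative $t$. This proves the claim on $k$-instability.

By invariance, $k$-attraction passes from \eqref{eq:full} to $f_h$. Conversely, let the origin be $k$-attracting for $f_h$, let $(x,y)$ stay in a small ball on $[0,T]$, and let $\xi$ solve $\dot\xi=f_h(\xi)$ with $\xi(T/2)=x(T/2)$. Then $\xi$ stays small and $\|\xi(T)\|\lesssim T^{-1/k}$. By \eqref{eq:gronwall} with $\epsilon=\omega/2$ we have $\|x(T)-\xi(T)\|+\|w(T)\|\lesssim e^{-\omega T/4}$, and the claim follows.
\end{proof}

\section{A two-sided data-based Center Manifold Theorem}\label{sec:main}

Our main result relies on the following theorem, which is proved in Section \ref{sec:planar}.

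\begin{theorem}[Perturbation of planar systems]\label{th:planar}
Let $k\ge1$ and $s>2k+1$. Let $P$ be a polynomial vector field on $\R^2$ such that $P(0)=0$ and the eigenvalues of $DP(0)$ have zero real part. Let $f,g$ be continuous vector fields with $f-P=O(\|x\|^s)$ and $g-P=O(\|x\|^s)$.
\begin{enumerate}
\item[(i)] If the origin is $k$-attracting for $f$, then it is $k$-attracting for $g$.
\item[(ii)] If the origin is $k$-unstable for $f$, then it is unstable for $g$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Two-sided data-based Center Manifold Theorem]\label{th:main}
Let $k\ge1$ and let $\hat h$ be continuous near zero. Assume one of the following:
\begin{enumerate}
\item[(a)] $d\le2$, $n>dk+1$, and $h(x)-\hat h(x)=O(\|x\|^q)$ for some $q>dk$;
\item[(b)] $d$ is arbitrary, and $h(x)-\hat h(x)=O(\exp(-c\|x\|^{-k}))$ for some $c>0$.
\end{enumerate}
Then the origin is $k$-attracting for the full system \eqref{eq:full} if and only if it is $k$-attracting for
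\begin{equation}\label{eq:approx}
\dot x=L_1x+N_1(x,\hat h(x)).
\end{equation}
Moreover, if it is $k$-unstable for one of the two systems, then it is unstable for both.
\end{theorem}

\begin{proof}
By Theorem \ref{th:cm} and Lemma \ref{lem:rates} it suffices to compare $f_h$ and $f_{\hat h}$. Let $f$ be either of these fields and let $g$ be the other one.

Assume (a). Since $\|D_yN_1(x,y)\|\lesssim\|x\|+\|y\|$, we have $f-g=O(\|x\|^{q+1})$. Let $P$ be the Taylor polynomial of $f_h$ of degree $n-1$. Both fields equal $P+O(\|x\|^s)$ with $s:=\min(n,q+1)>dk+1$. For $d=2$ we apply Theorem \ref{th:planar}. For $d=1$ there are two cases. If both fields are $o(|x|^{k+1})$, neither has either property. Otherwise both equal $\alpha x^j(1+o(1))$ with the same $\alpha\ne0$ and the same $j\le k+1$, and the two properties depend only on $\alpha$ and $j$.

Assume (b), and let the origin be $k$-attracting for $f$. Let $\xi$ and $x$ be solutions of $-f$ and $-g$ that start at the same point of small norm $R$. Then $\|\xi\|$ reaches $3R$ within time $KR^{-k}$. If $\|x\|$ has not reached $2R$ by then, \eqref{eq:gronwall} gives
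\[
R\lesssim\exp\left((\epsilon K-3^{-k}c)R^{-k}\right),
\]
which is false if first $\epsilon$ and then $R$ are small. So every solution of $-g$ doubles its norm $R$ within time $KR^{-k}$. Summing a geometric series and reversing time shows that the origin is $k$-attracting for $g$.

Finally, let $\xi$ be a nonzero solution of $f$ with $\|\xi(t)\|\le C_1|t|^{-1/k}$ for very negative $t$, and let $x$ be a solution of $g$ with $x(-T)=\xi(-T)$. Put $c_1:=c(2C_1)^{-k}$ and $\epsilon:=c_1/2$. As long as $t$ is very negative and $\|x(t)\|\le2C_1|t|^{-1/k}$, \eqref{eq:gronwall} gives $\|x(t)-\xi(t)\|\le Ce^{-c_1|t|}$ with $C$ independent of $T$. Hence both bounds persist up to a time $t_0$ independent of $T$. Since $f=L_1x+o(\|x\|)$, we also have $\|\xi(t)\|\gtrsim e^{-\epsilon|t|}$. For $t_0$ sufficiently negative we obtain $\|x(t_0)\|\ge\|\xi(t_0)\|/2$. As $x(-T)\to0$ for $T\to\infty$, the origin is unstable for $g$.
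\end{proof}

When a Lyapunov function is available, a finite order suffices in every dimension. The next statement is an elementary refinement of the argument of \cite{HHSW}.

\begin{theorem}[Lyapunov version]\label{th:lyap}
Let $\hat h$ be continuous with $\|h(x)-\hat h(x)\|\le\varepsilon\|x\|^q$, where $q>1$, and put $b:=\limsup_{x\to0}\|D_yN_1(x,0)\|/\|x\|<\infty$. Let $f$ be either $f_h$ or $f_{\hat h}$. Assume that $V\in C^1$, $V(0)=0$, and that for some $c>\varepsilon b$
\begin{equation}\label{eq:angle}
\nabla V(x)^Tf(x)<-c\|x\|^{q+1}\|\nabla V(x)\|\quad\text{for all small }x\ne0 .
\end{equation}
Then the origin is asymptotically stable for both \eqref{eq:full} and \eqref{eq:approx} if $V$ is positive definite near zero, and it is unstable for both otherwise.

Condition \eqref{eq:angle} holds for every $c$ if $\nabla V(0)=0$, $\nabla V^Tf\le-c_0\|x\|^p$ with $c_0>0$, and $q\ge p-1$.
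\end{theorem}

\begin{proof}
Both $h$ and $\hat h$ are $o(\|x\|)$, so $\|f_h-f_{\hat h}\|\le(b+o(1))\varepsilon\|x\|^{q+1}$. By \eqref{eq:angle}, $\dot V<0$ along both fields in a punctured neighborhood of zero. If $V$ is positive definite, both fields are asymptotically stable. If not, $V$ takes negative values arbitrarily close to zero, because it has no critical point in the punctured neighborhood. Solutions that start at such points must leave the neighborhood, so both fields are unstable. Theorem \ref{th:cm} transfers the conclusion to \eqref{eq:full}. The last assertion follows from $\nabla V(x)\to0$.
\end{proof}

We add two remarks on the hypotheses.

\begin{remark}[Comparison with the theorem of \cite{HHSW}]\label{rem:compare}
In \cite{HHSW} the field $f_{\hat h}$ is $C^1$ and $V$ has a minimum at zero, so $\nabla V(0)=0$ and $q\ge p>1$. Theorem \ref{th:lyap} thus contains that result, lowers the order from $p$ to $p-1$, and removes the bound on $\varepsilon$.

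The hypotheses of \cite{HHSW} in fact force $p>2$. Indeed, $p\le2$ would give $\int_0^\infty\|x\|^2dt\lesssim V(x(0))=o(\|x(0)\|)$. For a left eigenvector $u^*L_1=i\omega u^*$, integrating $\frac{d}{dt}(e^{-i\omega t}u^*x)=O(\|x\|^2)$ would then give $u^*x(0)=o(\|x(0)\|)$, which is impossible. So that theorem cannot be used with the order $q=2$ of the basic kernel approximant of \cite{HHSW}, whereas Theorem \ref{th:lyap} can (see Section \ref{sec:ex1}).
\end{remark}

\begin{remark}[Choosing and checking the order]
In Theorem \ref{th:main} the exponent $k$ may be taken from the full system, so $q$ can be fixed before $\hat h$ is constructed. If $\hat h$ is $C^1$ and tangent to zero, the error bound in (a) can be checked without knowing $h$, by means of the residual \eqref{eq:residual}.
\end{remark}

\section{Perturbation of planar systems}\label{sec:planar}

To prove Theorem \ref{th:planar} we cut a punctured disc into finitely many sectors in which $P$ has a simple form. The key point is that a sector in which the motion has relative speed $r^\nu$ has angular width at least of order $r^\nu$, and that only speeds down to about $r^k$ matter. A perturbation of order $s$ moves the angle at speed $r^{s-1}$, which is negligible in all these sectors if $s-1>2k$.

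We use polar coordinates $(r,\theta)$, put $\ell:=\log r$, and fix a rational number $k'$ with $k<k'<(s-1)/2$. A \emph{pseudo-orbit} is a piecewise $C^1$ curve in a small punctured disc $0<r\le r_1$ with $\|\dot x-P(x)\|\le C_0r^s$. Here $C_0$ is so large that the solutions of $f$ and $g$ are pseudo-orbits. We prolong pseudo-orbits by orbits of $P$ when needed. Along all of them $|\dot\ell|\le C$.

A field has the \emph{escape property} if there are $r_0,K>0$ such that a solution starting at radius $R>0$ stays in $B_{r_0}$ for a time at most $KR^{-k}$. After reversing time, (i) says that this property passes from $f$ to $g$, and we prove it in this form. We call a solution of $f$ \emph{fast} if from each of its points, of radius $R$, it reaches the radius $r_1$ within time $KR^{-k}$. In (i) all solutions of $f$ are fast. In (ii) there is a fast solution that tends to the origin as $t\to-\infty$.

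\subsection{A finite tree of charts}

Along $P$, the functions $\dot\ell$ and $\dot\theta$ are analytic in $(r,\theta)$. A \emph{chart} $(\psi,\gamma)$ is a substitution $\theta=\psi(r)+r^\gamma v$, where $\gamma\ge0$ is rational and $\psi$ is a finite linear combination of nonnegative rational powers of $r$. In a chart, $P$ reads
\[
\dot\ell=r^\nu\mathcal A(r,v),\qquad\dot v=r^\nu\mathcal B(r,v),
\]
with $\mathcal A,\mathcal B$ analytic in $v$ and in a root of $r$. The \emph{order} $\nu$ is chosen so that $A:=\mathcal A(0,\cdot)$ and $\Phi:=\mathcal B(0,\cdot)$ do not both vanish identically. The chart is \emph{slow} if $\nu>k$. In a chart that is not slow, a point $c$ is \emph{degenerate} if $A(c)=\Phi(c)=\Phi'(c)=0$.

The root of the tree is the chart $v=\theta\in\R/2\pi\Z$. If $P=0$ or the root is slow, then $\dot\ell=o(r^k)$ along $f$ and no solution at a small radius is fast. We may therefore assume that the root is not slow.

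To each degenerate point $c$ of a chart $(\psi,\gamma)$ we attach a child. Put $\tilde\psi:=\psi+cr^\gamma$ and $\eta:=\theta-\tilde\psi(r)$, and expand $P$ in convergent series
\begin{equation}\label{eq:series}
\dot\ell=\sum\alpha_{ij}r^i\eta^j,\qquad\dot\eta=\eta\sum\beta_{ij}r^i\eta^j .
\end{equation}
Here $j\ge-1$ is an integer, $\alpha_{i,-1}=0$, and $0\le i\in\frac1N\Z$, where $N$ is a common denominator of the exponents in $\tilde\psi$. For $\xi\ge0$ let
\[
M(\xi):=\min\{i+\xi j:(\alpha_{ij},\beta_{ij})\ne0\}.
\]
This function is concave and piecewise affine. The chart $(\tilde\psi,\xi)$ has order $M(\xi)$, and in it
\begin{equation}\label{eq:edge}
A(v)=\sum\alpha_{ij}v^j,\qquad\Phi(v)=\sum(\beta_{ij}-\xi\alpha_{ij})v^{j+1},
\end{equation}
with sums over the minimizing pairs. For $\xi=\gamma$ this is the old chart shifted by $c$. Thus $M(\gamma)=\nu$, and the right slope of $M$ at $\gamma$ is
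\[
J:=\min(\operatorname{ord}_cA,\ \operatorname{ord}_c\Phi-1)\ge1 .
\]
Let $\gamma'>\gamma$ be the first point at which the slope of $M$ changes or $M$ reaches $k'$. The child is the chart $(\tilde\psi,\gamma')$, and its order is $\nu'=\nu+J(\gamma'-\gamma)$.

The termination argument in the next lemma is the usual one for Newton polygons of differential equations (see \cite{Cano}).

\begin{lemma}\label{lem:tree}
The tree is finite, and $\gamma\le\nu\le k'$ in each of its charts.
\end{lemma}

\begin{proof}
The inequalities hold at the root, and they pass to the children because $J\ge1$.

Each chart has finitely many children, since $A$ and $\Phi$ are polynomials or trigonometric polynomials. Suppose that there is an infinite branch. Its charts are not slow, so each $\gamma'$ is a break point of $M$. By \eqref{eq:edge}, the child satisfies $\deg A\le J$ and $\deg\Phi\le J+1$. Hence $J$ does not increase along the branch, and it is eventually constant. From then on each child has $A=\alpha(v-c')^J$ and $\Phi=\beta(v-c')^{J+1}$, where $c'$ is the next degenerate point. At a break point there are at least two minimizing pairs, so $c'\ne0$. There are then minimizing pairs with $j=J$ and with $j=J-1$, which gives $\gamma'\in\frac1N\Z$. So $N$ no longer changes, and the exponents $\gamma$ form a bounded strictly increasing sequence in $\frac1N\Z$. This is impossible.
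\end{proof}

From now on $N$ is a common denominator of all exponents in the tree. Between a chart and its child we introduce, for each sign of $\eta$, coordinates $u_1,u_2>0$ by
\[
r=(u_1u_2)^N,\qquad|\eta|=u_1^{N\gamma'}u_2^{N\gamma}.
\]
Then $|v-c|=u_1^{N(\gamma'-\gamma)}$ in the parent and $|v|=u_2^{-N(\gamma'-\gamma)}$ in the child. The two regions $u_1,u_2\le\delta$ are called \emph{twin necks}. For small $\delta$, and then small $r_1$, the complement of the necks consists of finitely many \emph{strips} $\{v\in I\}$. Here $I$ is a compact interval of a chart, or the whole circle, and it contains no degenerate point.

In a strip we put $\mu:=r^\nu$, and in a neck $\mu:=u_1^{N\nu'}u_2^{N\nu}$. Every monomial $r^i|\eta|^j=u_1^{N(i+\gamma'j)}u_2^{N(i+\gamma j)}$ in \eqref{eq:series} is divisible by $\mu$, and exactly one of them, with $j=J$, equals $\mu$. Hence in a neck $P$ reads $\frac{d}{dt}\log u_i=\mu\Lambda_i(u_1,u_2)$, where $\Lambda_i$ is analytic at zero and the numbers $\lambda_i:=\Lambda_i(0,0)$ are not both zero. The pairs $(\lambda_1,\lambda_2)$ of twin necks differ by the factor $(-1)^J$.

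Along a pseudo-orbit, $\dot\ell$ and $\dot\theta$ are perturbed by $O(r^{s-1})$. By Lemma \ref{lem:tree} we have $r^\gamma\ge r^{k'}$ in the charts, $|\eta|\ge r^{\gamma'}\ge r^{k'}$ in the necks, and $\mu\ge r^{k'}$ everywhere. With $\sigma:=\min(s-1-2k',1/N)>0$, all pseudo-orbits therefore satisfy
\begin{align}
\dot\ell&=\mu\mathcal A+O(r^{k'+\sigma}),\quad\dot v=\mu\mathcal B+O(r^{k'+\sigma})&&\text{in a chart, for bounded }v,\label{eq:strip}\\
\tfrac{d}{dt}\log u_i&=\mu\Lambda_i+O(r^{k'+\sigma})&&\text{in a neck.}\label{eq:neck}
\end{align}
In the rescaled time $d\tau=\mu\,dt$ the errors are $O(r^\sigma)$. In particular $|d\log u_i/d\tau-\lambda_i|\le\epsilon$, where $\epsilon$ is as small as we wish if $\delta$ and $r_1$ are small. Implied constants may depend on $\delta$.

\subsection{The dynamics in the sectors}

A \emph{wall} is a curve $\theta=\theta(r)$ that all pseudo-orbits cross transversally and in the same direction. For a sector that it bounds, it is an \emph{entrance} or an \emph{exit}. By \eqref{eq:strip}, the curve $v=v_0$ is a wall if $\Phi(v_0)\ne0$.

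A \emph{channel} is a sector bounded by two entrances or by two exits, which carries a function $\tilde\ell=\ell+O(1)$ with $\pm d\tilde\ell/dt\gtrsim r^{k'}$ along all pseudo-orbits. It is \emph{outward} for the sign $+$ and \emph{inward} for the sign $-$. No pseudo-orbit crosses a channel from one side to the other.

\begin{lemma}[Channels]\label{lem:channel}
If an outward channel exists, the origin is unstable for $g$. If an inward channel exists, $f$ does not have the escape property. If $\Phi(c)=0\ne A(c)$ in some chart, then $|v-c|\le r^{\sigma'}$ is a channel for a suitable $\sigma'>0$, and it is outward exactly when $A(c)>0$.
\end{lemma}

\begin{proof}
In an outward channel with two entrances, forward solutions from arbitrarily small radii reach $r_1$. With two exits, a backward solution from a small radius stays in the channel and tends to the origin. Both cases give instability. For an inward channel, time reversal gives solutions of $f$ that run from a fixed radius to arbitrarily small radii. They take arbitrarily long, since $|\dot\ell|\le C$.

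For the last claim choose $\sigma'\in(0,\sigma)$ with $\Phi'(c)\ne\sigma'A(c)$. On both boundary curves
\[
\tfrac{d}{d\tau}\log\left(|v-c|r^{-\sigma'}\right)=\Phi'(c)-\sigma'A(c)+o(1),
\]
and between them $d\ell/d\tau=A(c)+o(1)$.
\end{proof}

Near a strip of a slow chart we have $|\dot\ell|+|\dot v|\lesssim r^\nu$. A pseudo-orbit that meets such a \emph{slow strip} at radius $R$ thus stays below the radius $2R$ for a time $\gtrsim R^{-\nu}$. Hence
\begin{equation}\label{eq:slow}
\text{no fast solution meets a slow strip at a small radius.}
\end{equation}

In a neck, $\Lambda_1(\cdot,0)\equiv0$ holds exactly when $\Phi\equiv0$ in the parent, and $\Lambda_2(0,\cdot)\equiv0$ exactly when $\Phi\equiv0$ in the child. These cannot both happen. We take $\delta$ so small that otherwise these functions have no zero in $(0,\delta]$. We now divide the disc into the following sectors, all of whose sides are walls.
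\begin{itemize}
\item \emph{Stars}: a strip with $\Phi\equiv0$, together with its adjacent necks. In these necks exactly one $\lambda_i$ vanishes, so $d\ell/d\tau$ is bounded away from zero, with the sign that $A$ has on the common side. If the strip is not slow, $A$ has no zero on it.
\item The remaining slow strips.
\item \emph{Radial strips} $|v-c|\le\delta$, in a chart that is not slow, where $c$ is an isolated zero of $\Phi$ and $A(c)\ne0$.
\item \emph{Valleys} $|v-c|\le\delta$, in a chart that is not slow, where $A(c)=\Phi(c)=0\ne\Phi'(c)$. They have two entrances or two exits.
\item \emph{Radial necks}: the remaining necks with $\lambda_1\lambda_2\ge0$.
\item \emph{Transit sectors}: the necks with $\lambda_1\lambda_2<0$, and the remaining pieces of strips, on which $\Phi\ne0$.
\end{itemize}
If $\Phi$ has no zero in the root, we cut the disc along any ray and obtain a single transit sector. In radial strips and radial necks $d\ell/d\tau$ is bounded away from zero, and we call them outward or inward according to its sign. A sector adjacent to a star, a radial strip, a valley or a neck is a transit strip or a slow strip.

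All orders $\nu,\nu'$ that occur in radial strips and radial necks are positive. Indeed, $\nu=0$ only occurs at the root, when $DP(0)\ne0$. If the eigenvalues of $DP(0)$ are nonzero, $\Phi$ has no zero. Otherwise, after a rotation, $(A,\Phi)$ is a multiple of $(\sin\theta\cos\theta,-\sin^2\theta)$. The zeros of $\Phi$ are then degenerate, and $(\lambda_1,\lambda_2)$ is a multiple of $(-1,1+\gamma')$ in their necks. Consequently, $\mu$ grows exponentially in $\tau$ in an outward radial neck and decays exponentially in an inward one, at a rate at least $c_0>0$ independent of $\delta$.

\begin{lemma}[Valleys]\label{lem:valley}
For each valley there are $\omega\in(0,\infty]$, $\alpha\ne0$ and functions $\ell_\pm=\ell+O(1)$ such that, almost everywhere along pseudo-orbits,
\begin{equation}\label{eq:valley}
\dot\ell_+\ge(\alpha-o(1))r^\omega-Cr^{k'},\qquad\dot\ell_-\le(\alpha+o(1))r^\omega+Cr^{k'}.
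\end{equation}
If $\omega\le k$, the valley is a channel. If $\omega>k$, then $f$ does not have the escape property, and no fast solution tends to the origin inside the valley as $t\to-\infty$.
\end{lemma}

\begin{proof}
By the implicit function theorem, $\mathcal B(r,\phi(r))=0$ for a function $\phi$ analytic in $r^{1/N}$ with $\phi(0)=c$. Write $r^\nu\mathcal A(r,\phi(r))=(\alpha+o(1))r^\omega$, where $\omega=\infty$ and $r^\infty=0$ if the left side vanishes identically. With $w:=v-\phi(r)$, \eqref{eq:strip} gives
\begin{align*}
\dot\ell&=(\alpha+o(1))r^\omega+O(r^\nu|w|)+O(r^{k'}),\\
\dot w&=r^\nu w\left(\Phi'(c)+O(\delta)+o(1)\right)-r\phi'(r)\dot\ell+O(r^{k'}).
\end{align*}
Since $r\phi'(r)\to0$, the functions $\ell_\pm:=\ell\pm C_2\Phi'(c)|w|$ satisfy \eqref{eq:valley} for large $C_2$. This settles the case $\omega\le k$.

Let $k'':=\min(\omega,k')>k$. Then the change of $\ell$ along any arc in the valley is at most $C+C\int r^{k''}dt$ in absolute value. In the direction of time in which the valley is invariant, a solution from radius $R$ thus stays at radius $\asymp R$ for a time $\gtrsim R^{-k''}$. This excludes the escape property. Along a fast solution $r\lesssim|t|^{-1/k}$ as $t\to-\infty$, so the integral converges and $\ell$ cannot tend to $-\infty$.
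\end{proof}

\begin{lemma}[Radial necks]\label{lem:neck}
If $\lambda_i<0$ in a radial neck, then no fast solution crosses the side $u_i=\delta$ at a small radius. If an outward radial neck has an entrance, then no pseudo-orbit tends to the origin inside it as $t\to-\infty$.
\end{lemma}

\begin{proof}
In the first case the neck is inward and the side is an entrance. If it is crossed at radius $R$, the other coordinate is $\asymp R^{1/N}$, and its logarithm grows at a rate at most $\epsilon$. The solution therefore stays in the neck for a rescaled time at least $(N\epsilon)^{-1}\log(1/R)-C$. Since $1/\mu$ grows at a rate at least $c_0$, the true time is $\gtrsim R^{-c_0/(N\epsilon)}\ge R^{-k'}$ for small $\epsilon$.

In the second case let $u_1=\delta$ be the entrance, the other case being symmetric. Then $\lambda_1=0<\lambda_2$, and $\Lambda_1(\cdot,0)<0$ on $(0,\delta]$. Along a pseudo-orbit as in the statement, $\tau\to-\infty$, and $u_2$ and $r$ decay exponentially. Thus $d\log u_1/d\tau$ equals $\Lambda_1(u_1,0)$ up to an integrable term. It follows that $u_1$ is bounded away from zero in backward time. Then so is $|\Lambda_1(u_1,0)|$, and $u_1$ eventually exceeds $\delta$, a contradiction.
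\end{proof}

\begin{lemma}[Entering an outward sector]\label{lem:enter}
Consider an entrance of an outward radial strip, of an outward radial neck, or of a valley that is an outward channel. There is $\omega>0$ with the following property. A pseudo-orbit that enters at a small radius $\rho$ needs a time $\gtrsim\rho^{-\omega}$ to reach $r_1$, and it reaches a radius $\gtrsim\rho^{C_3\epsilon}$ within a time $\lesssim\rho^{-\omega}$. The constant $C_3$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
A radial strip contains a channel that separates its sides, so the pseudo-orbit stays in the strip until $r=r_1$. There $\dot\ell\asymp r^\nu$, and we take $\omega=\nu$. A valley with an entrance cannot be left either, and we integrate \eqref{eq:valley}.

In a neck with entrance $u_1=\delta$, the coordinate $u_2$ starts at a value $\asymp\rho^{1/N}$ and grows at a rate at least $\lambda_2/2$, while $u_1$ decays at a rate at most $\epsilon$. So the neck is left at a radius $\gtrsim\rho^{2\epsilon/\lambda_2}$. Since $\mu$ grows exponentially, the time spent is comparable to the initial value of $1/\mu$, which is $\asymp\rho^{-\nu}$. The entrance $u_2=\delta$ is treated in the same way, with $\omega=\nu'$.
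\end{proof}

A transit strip is crossed in bounded rescaled time, and $r$ changes by a bounded factor. In a transit neck, say with $\lambda_1>0>\lambda_2$, the coordinate $u_1$ grows and $u_2$ decays exponentially. Hence $\int(u_1+u_2+r^\sigma)\,d\tau\le C$, and \eqref{eq:neck} gives
\begin{equation}\label{eq:saddle}
u_i(\tau)\asymp u_i(0)e^{\lambda_i\tau},\qquad i=1,2 .
\end{equation}
Thus a pseudo-orbit that enters a transit sector at radius $\rho$ leaves it at radius $\asymp\rho^\kappa$, where $\kappa=1$ for a strip and $\kappa=|\lambda_2|/\lambda_1$ for the neck. In between, $r\lesssim\max(\rho,\rho^\kappa)$. The crossing time $\int d\tau/\mu$ is $\asymp\rho^{-a}\log^b(1/\rho)$, where $a\ge0$ and $b\in\{0,1\}$ depend only on the sector.

\begin{lemma}[Transit sectors]\label{lem:transit}
Let $H$ be the transition map of $P$ across a transit sector, written in the coordinate $\ell$. Then $H$ is Lipschitz. A pseudo-orbit that enters at $\ell_0$ and leaves at $\ell_1$ satisfies $|\ell_1-H(\ell_0)|\lesssim\int r^{k'}dt$.
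\end{lemma}

\begin{proof}
Put $(\zeta,w):=(v,\ell)$ in a strip, and $(\zeta,w):=(\log u_1,\log u_2)$ in a neck with $\lambda_1>0$. The orbits of $P$ solve $dw/d\zeta=G(\zeta,w)$, where $G=\mathcal A/\mathcal B$ or $G=\Lambda_2/\Lambda_1$ is bounded. Along pseudo-orbits $\zeta$ is monotone and $\dot w-G\dot\zeta=O(r^{k'})$. In a strip, $\partial_wG$ and the range of $\zeta$ are bounded. In a neck, $|\partial_wG|\lesssim u_2$, and $u_2$ decays exponentially in $\zeta$ along every pseudo-orbit. So the Lipschitz constant of $G$ between two pseudo-orbits has a bounded integral in $\zeta$, and both claims follow from Gronwall's inequality.
\end{proof}

\subsection{Spiraling trajectories}

If all sectors are transit sectors, trajectories may turn many times before their radius doubles. For this case we recall a classical result. Only the expansion is used, and not the finiteness theorem for limit cycles.

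\begin{theorem}[Dulac expansion (\cite{Dulac}, and Section 24 in \cite{IY})]\label{th:dulac}
Let $\Pi$ be a germ at $0^+$ that is a finite composition of positive powers, of increasing analytic diffeomorphisms fixing zero, and of transition maps of analytic hyperbolic saddles between analytic transversals to their separatrices. Then $\Pi$ has an asymptotic expansion $c\rho^{a_0}+\sum_{i\ge1}\rho^{a_i}p_i(\log\rho)$. Here $c>0$, the $p_i$ are real polynomials, and the sequence $0<a_0<a_1<\dots$ is finite or tends to infinity.
\end{theorem}

\begin{lemma}\label{lem:spiral}
Assume that all sectors are transit sectors and that fast solutions exist at arbitrarily small radii. Then $g$ has the escape property.
\end{lemma}

\begin{proof}
A pseudo-orbit that starts on a wall at radius $\rho$ meets the following walls at radii $\asymp\rho^{\kappa_i}$. Twin necks are crossed in opposite senses, one from the parent to the child and one back, so their exponents are reciprocal. After a full turn the radius is therefore $\rho^+\asymp\rho$ (this cancellation is known from \cite{Medvedeva}). We choose as starting wall $\Sigma$ one with the smallest $\kappa_i$. Then $r\lesssim\rho$ during the whole turn, and the turn takes a time $\asymp\Theta(\rho):=\rho^{-a}\log^b(1/\rho)$ for some $a,b\ge0$.

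Let $\Pi$ be the return map of $P$ on $\Sigma$, and define
\[
Q(\rho):=\frac{\log(\Pi(\rho)/\rho)}{\rho^k\,\Theta(\rho)} .
\]
By Lemma \ref{lem:transit}, every pseudo-orbit satisfies
\begin{equation}\label{eq:return}
\log(\rho^+/\rho)=\left(Q(\rho)+O(\rho^{k'-k})\right)\rho^k\,\Theta(\rho).
\end{equation}
The field $P/\mu$ is analytic and regular in the coordinates $(r^{1/N},v)$ of a strip, and it is an analytic hyperbolic saddle in the coordinates $(u_1,u_2)$ of a neck. So Theorem \ref{th:dulac} applies to $\Pi$, with $a_0=1$. Hence $\log(\Pi(\rho)/\rho)$ is either smaller than every power of $\rho$, or asymptotic to a nonzero multiple of some $\rho^{a'}\log^{b'}(1/\rho)$. In both cases $Q$ has a limit in $[-\infty,\infty]$ as $\rho\to0$.

Suppose that this limit is not positive, and let a solution of $f$ start on $\Sigma$ at a small radius $R$. By \eqref{eq:return}, while $\rho\le2R$, each turn increases $\log\rho$ by at most $o(R^k)$ times its duration. So $r\lesssim R$ up to the time $KR^{-k}$, and the solution is not fast. This contradicts the assumption.

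The limit is thus positive, and $\log(\rho^+/\rho)\gtrsim\rho^k\Theta(\rho)$ for all pseudo-orbits and small $\rho$. Since $\rho^+\asymp\rho$, this gives
\[
\Theta(\rho)\lesssim\rho^{-k}-(\rho^+)^{-k}.
\]
Summing over the turns, a pseudo-orbit that starts on $\Sigma$ at radius $\rho$ leaves a fixed disc within a time $\lesssim\rho^{-k}$. A pseudo-orbit that starts elsewhere, at a small radius $R$, can be prolonged backward to $\Sigma$, where its radius is small and $\gtrsim R$. The claim follows.
\end{proof}

\subsection{Proof of the planar theorem}

\begin{proof}[Proof of Theorem \ref{th:planar}(i)]
Let $f$ have the escape property. By \eqref{eq:slow} there is no slow chart, so $\mu\ge r^k$ everywhere. By Lemmas \ref{lem:channel}, \ref{lem:valley} and \ref{lem:neck}, every sector that is not a transit sector is outward, and it carries a function $\tilde\ell=\ell+O(1)$ with $d\tilde\ell/dt\gtrsim r^k$. In the necks of a star the nonzero $\lambda_i$ is then positive, so stars have no entrance. By Lemma \ref{lem:spiral} we may assume that there is at least one outward sector.

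Let a pseudo-orbit $x$ and a solution $\xi$ of $f$ start at the same point of a transit sector, at a small radius $R$. Consecutive transit sectors are crossed in the same direction. So $x$ and $\xi$ run through the same chain of transit sectors, each at most once, and arrive at the entrance of an outward sector. By \eqref{eq:saddle} they cross each wall at comparable radii. The last of these radii, $\rho$, satisfies $R^{\kappa_0}\lesssim\rho\lesssim R^{1/\kappa_0}$, where $\kappa_0\ge1$ depends only on the numbers $\lambda_i$.

We claim that $x$ arrives within a time $\lesssim R^{-k}$. This holds for $\xi$, and the two curves spend comparable times in each sector that they cross completely. If the first sector is a strip, $x$ spends a time $\lesssim R^{-\nu}\le R^{-k}$ in it. If it is a neck, the two rescaled exit times differ by $O(1)$, by \eqref{eq:saddle}. The time spent by $x$ is then at most a multiple of the time spent by $\xi$, plus a multiple of $1/\mu$ at the exit. This last term is comparable to the time that $\xi$ spends in the next strip, and the claim follows.

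We now apply Lemma \ref{lem:enter}. Applied to the fast solution $\xi$, it gives $\rho^{-\omega}\lesssim R^{-k}$. Applied to $x$, it then shows that $x$ reaches a radius $\gtrsim R^{\kappa_0C_3\epsilon}$ within a total time $\lesssim R^{-k}$. We take $\delta$ so small that $\kappa_0C_3\epsilon\le1/2$.

A pseudo-orbit that starts in an outward sector at radius $R$ either reaches the radius $2R$, or passes to a transit strip at a radius $\asymp R$, within a time $\lesssim R^{-k}$. Altogether, every pseudo-orbit at a small radius $R$ doubles its radius within a time $\lesssim R^{-k}$. Summing a geometric series gives the escape property for $g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:planar}(ii)]
Let $\xi$ be a fast solution that tends to the origin as $t\to-\infty$. By Lemma \ref{lem:channel} we may assume that there is no outward channel. Then $A\le0$ at every zero of $\Phi$, in every chart.

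We first show that $\xi$ does not stay in one sector for all very negative times. It leaves transit sectors, and it avoids slow strips by \eqref{eq:slow}. In radial strips, in inward radial necks, and in stars outside slow strips, $\ell$ decreases in forward time. A valley is an inward channel or is excluded by Lemma \ref{lem:valley}. An outward radial neck with two exits would be an outward channel, and one with an entrance is excluded by Lemma \ref{lem:neck}.

So $\xi$ crosses walls infinitely often as $t\to-\infty$. After entering a sector through one wall it can only leave through the other. Hence it winds around the origin and crosses every sector at arbitrarily small radii. It follows that there are no slow strips, valleys or channels, and therefore no stars or radial strips.

Suppose that there is a radial neck, and choose $i$ with $\lambda_i\ne0$. This neck and its twin are crossed in opposite senses, so $\xi$ enters one of them through the side $u_i=\delta$. In that neck $\lambda_i<0$, which contradicts Lemma \ref{lem:neck}. Thus all sectors are transit sectors. By Lemma \ref{lem:spiral} the field $g$ has the escape property, and in particular its origin is unstable.
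\end{proof}

\section{Examples}\label{sec:examples}

We discuss three examples. The first applies Theorem \ref{th:lyap}, and the other two concern the optimality of Theorem \ref{th:main}.

\subsection{Example 1}\label{sec:ex1}

The three test systems of \cite{HHSW} have a skew-symmetric $L_1$, $N_1(x,y)=\pm yx$ with scalar $y$, and $h(x)=\mp\|x\|^2+o(\|x\|^2)$. Thus $b=1$ and $x^Tf_h(x)=-(1+o(1))\|x\|^4$. Theorem \ref{th:lyap} with $V=\|x\|^2/2$ shows that every continuous approximant with $|h(x)-\hat h(x)|\le\varepsilon\|x\|^2$ and $\varepsilon<1$ correctly predicts asymptotic stability. For $\varepsilon>1$ this fails, since $\hat h=0$ is then admissible.

\subsection{Example 2}

We show that $q>dk$ cannot be replaced by $q=dk$. Let $k\ge2$ be even, and let the stable equation be $\dot y=-y$, so that $h=0$. For $d=1$ and $d=2$ we take, respectively,
\begin{align*}
&\dot x=\mp x^{k+1}+xy,&&\hat h(x)=\pm2x^k,\\
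&\dot x_1=x_2,\quad\dot x_2=-x_1^kx_2\mp x_1^{2k+1}+x_1y,&&\hat h(x)=\pm2x_1^{2k}.
\end{align*}
In both cases the error is $O(\|x\|^{dk})$, and replacing $h$ by $\hat h$ reverses the sign $\mp$. It remains to check that the reduced system is $k$-attracting for the sign $-$ and $k$-unstable for the sign $+$. This is clear for $d=1$.

For $d=2$ and the sign $-$, the energy $E=x_2^2/2+x_1^{2k+2}/(2k+2)$ satisfies $\dot E=-x_1^kx_2^2$, and LaSalle's principle gives global asymptotic stability. The system is invariant under $(x_1,x_2,t)\mapsto(\lambda x_1,\lambda^{k+1}x_2,\lambda^{-k}t)$. So $E^{1/(2k+2)}$ drops from $\lambda$ to $\lambda/2$ within a time $C\lambda^{-k}$, and the origin is $k$-attracting. For the sign $+$, let $c>0$ solve $(k+1)c^2+c=1$. The curve $x_2=cx_1^{k+1}$ is invariant, and on it $\dot x_1=cx_1^{k+1}$. So the origin is $k$-unstable.

Hence every implication of Theorem \ref{th:main} fails for $q=dk$.

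\subsection{Example 3}

We show that no finite order suffices for $d=3$. The mechanism is the delayed loss of stability and its sensitivity to small perturbations \cite{BER,Neishtadt}. Let $k\ge4$ be even, let $\rho^2:=x_1^2+x_2^2$, and put $G:=\delta\rho^{k-2}(64x_3^2-\rho^2)$ with a small $\delta>0$. Consider the polynomial system
\begin{equation}\label{eq:ex3}
\begin{aligned}
\dot x_1&=-\rho^kx_2+Gx_1,&\dot x_3&=(x_1^2-3x_2^2-x_3^2+G)x_3+\rho^2y,\\
\dot x_2&=\rho^kx_1+Gx_2,&\dot y&=-y,
\end{aligned}
\end{equation}
which has the center manifold $h=0$.

\begin{theorem}[No finite order for $d=3$]\label{th:three}
For small $\delta$ the origin is $k$-attracting for \eqref{eq:ex3}. For $0<\beta<k-2$ and $\hat h(x):=\exp(-\|x\|^{-\beta})$, it is unstable for \eqref{eq:approx}.
\end{theorem}

\begin{proof}
Let $\theta$ be the polar angle of $(x_1,x_2)$, and put $v:=x_3/\rho$ and $a(\theta):=1-4\sin^2\theta$. Since $\dot\theta=\rho^k$, we have
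\[
\frac{d\log\rho}{d\theta}=\delta(64v^2-1),\qquad\frac{dv}{d\theta}=\rho^{2-k}v\left(a(\theta)-v^2\right)+\rho^{1-k}y .
\]
Near the origin the cone $|v|\le2$ is forward invariant, both for $y=0$ and for $y=\hat h(x)$. We choose $\delta$ so small that, in this cone, the relative change of $\rho^{2-k}$ over a $\theta$-interval of length $\pi$ is at most $1/6$.

Let $y=0$, and let $x$ stay in a small ball on $[0,T]$. The function $a$ has period $\pi$ and mean $-1$, and $|a|\le3$. In the cone this gives
\[
\int_\theta^{\theta+\pi}\rho^{2-k}a\le-\tfrac\pi2\rho(\theta)^{2-k}\le-1,
\]
so $|v(\theta+\pi)|\le|v(\theta)|/e$ and $\int v^2d\theta\le C$. Hence $\rho(\theta)\asymp\rho(\theta_0)e^{-\delta(\theta-\theta_0)}$. The time spent in the cone is thus $\int\rho^{-k}d\theta\lesssim\|x(T)\|^{-k}$, and the norm grows there at most by a bounded factor. Outside the cone,
\[
\tfrac12\tfrac{d}{dt}\|x\|^2\le-\tfrac34x_3^4+G\|x\|^2\le-c\|x\|^4 .
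\]
If $x$ is outside the cone on $[0,T_1)$, with $T_1\le T$ maximal, then $T_1\lesssim\|x(T_1)\|^{-2}\lesssim\|x(T)\|^{-2}$. So $T\lesssim\|x(T)\|^{-k}$, and Lemma \ref{lem:rates} proves the first claim.

Now let $y=\hat h(x)\ge\exp(-\rho^{-\beta})$. The region $0\le v\le2$ is forward invariant near the origin. For $|\theta|\le1/4$ modulo $\pi$ we have $a\ge3/4$, and therefore
\[
\frac{dv}{d\theta}\ge\tfrac12\rho^{2-k}v+\exp(-\rho^{-\beta})\quad\text{whenever }0\le v\le\tfrac12 .
\]
Since $\beta<k-2$, for small $\rho$ the variable $v$ reaches $1/2$ in the interval $[-1/4,0]$, and then $v\ge1/2$ on $[0,1/4]$. So $\log\rho$ increases by at least $\delta(4-\pi)>0$ in each half turn, until $\rho$ exceeds a fixed value. The origin is unstable.
\end{proof}

The other implication fails as well. If the last equation of \eqref{eq:ex3} is replaced by $\dot y=-y+\hat h(x)+D\hat h(x)N_1(x,y)$, we obtain an unstable $C^\infty$ system with center manifold $\hat h$. The zero function approximates this manifold to every order, and it predicts a $k$-attracting origin. Appending equations $\dot x_i=-x_i^3$ gives examples for every $d>3$.

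\section{Conclusions}

We have shown that for center manifolds of dimension $d\le2$ the decay rate $t^{-1/k}$ of the full system determines an order of accuracy that suffices to study its stability. Every order $q>dk$ transfers asymptotic stability, together with its rate, in both directions, and it detects instability at the same rate. The threshold is attained for every even $k$. From dimension three on, exponential accuracy is sufficient and cannot in general be replaced by a finite order. A finite order is recovered when a Lyapunov function as in Theorem \ref{th:lyap} is available.

Some questions remain. For $d\ge3$ an error $\exp(-\|x\|^{-\beta})$ is always admissible if $\beta\ge k$, and for even $k\ge4$ it need not be if $\beta<k-2$. We have not determined the critical exponent between these values, nor whether a finite order suffices when $k=2$. Equilibria that attract more slowly than every power of $t$ are not covered by Theorem \ref{th:main}.

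\end{document}
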